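# The Power of Linear Programming for the Weighted Independent Set Problem in Inductive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On graphs whose inductiveness or weighted inductiveness is at most $d$, linear programming is known to approximate the weighted independent set problem within $(d+1)/2$, and semidefinite programming within $O(d\log\log d/\log d)$. We determine how far linear programming can go. Among all linear relaxations whose size is polynomial for fixed $d$, and whose constraints may depend on the graph but not on the weights, the best integrality gap is $(1+o(1))\,d/\log^* d$ as $d\to\infty$. The clique relaxation attains this bound. So does, in expectation, a randomized combinatorial algorithm with nearly linear running time. If the weights are restricted to 0 and 1, the best gap drops to $\Theta(d/\log d)$.

## 1 Introduction

The weighted independent set problem asks for a heaviest set of pairwise nonadjacent vertices in a graph. For graphs of inductiveness (degeneracy) $\delta$, Hochbaum [14] obtained the approximation ratio $(\delta+1)/2$ by linear programming (LP), and Halldórsson [12] obtained $O(\delta\log\log\delta/\log\delta)$ by semidefinite programming (SDP). Kako, Ono, Hirata and Halldórsson [15] introduced the weighted inductiveness $\delta_w$ and proved both ratios with $\delta_w$ in place of $\delta$. These results leave open whether a stronger LP could replace the SDP. For unweighted graphs of maximum degree $\Delta$ it nearly can: Bansal, Gupta and Guruganesh [1] showed that clique constraints reduce the integrality gap to $\Delta/\log\Delta$, up to powers of $\log\log\Delta$. For general graphs, no LP of polynomial size has a constant gap [3]. For inductive graphs with arbitrary weights, we know of no earlier LP of polynomial size with a proven gap of $o(\delta)$, and of no lower bound for all such LPs that comes close to $\delta$.

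In this paper we settle the question asymptotically. Suppose that $\delta$ or $\delta_w$ is at most $d$. We prove that the clique relaxation has integrality gap at most
$$(1+o(1))\,\frac{d}{\log^* d},$$
and we give a randomized algorithm with this ratio that solves neither an LP nor an SDP. We then prove that the bound, including its leading constant, is optimal among all LP relaxations of polynomial size. The lower bound needs no complexity assumption. It allows auxiliary variables, and it allows the constraints to be tailored to the graph, though not to the weights. In particular, no such LP matches the SDP ratios of [12, 15]. The weights are the cause: when they are all 0 or 1, the optimal gap is $\Theta(d/\log d)$.

Section 2 gives the definitions. Section 3 presents the algorithm and the upper bound (Theorem 1). Section 4 proves the matching lower bound (Theorem 3). Section 5 treats weights 0 and 1.

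## 2 Preliminaries

### 2.1 Definitions

Let $G=(V,E)$ be a graph with $n=n(G)$ vertices and nonnegative weights $w_v$. We write $w(X)$ for the weight of a set $X$, $W$ for $w(V)$, and $\alpha_w(G)$ for the maximum weight of an independent set. The inductiveness and, for positive weights, the weighted inductiveness are
$$\delta=\max_{H\subseteq G}\min_{v\in V(H)}|N_H(v)|,\qquad \delta_w=\max_{H\subseteq G}\min_{v\in V(H)}\frac{w(N_H(v))}{w_v}.$$
We call $G$ *$d$-inductive* if $\delta\le d$. We denote by $\log^*x$ the number of times that $\ln$ must be applied to $x$ to reach a value at most 1. All $o(1)$ terms refer to $d\to\infty$.

When the vertices are ordered from left to right, $N^-(v)$ and $N^+(v)$ denote the left and right neighbors of $v$. The *left degree* of $v$ is $|N^-(v)|$. The *height* of an ordered graph is the largest number of vertices on a path that always moves to the right.

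### 2.2 Weighted inductiveness

We use the following facts; see [15, Sections 2.2 and 3].

**Proposition 1.** *We have $\delta\le d$ if and only if some ordering satisfies $|N^-(v)|\le d$ for all $v$. We have $\delta_w\le d$ if and only if some ordering satisfies $w(N^+(v))\le d\,w_v$ for all $v$. In either case, greedy algorithms find such an ordering and an independent set of weight at least $W/(d+1)$.*

With a priority queue these algorithms take time $O((n+|E|)\log n)$. We count arithmetic operations and biased coin flips at unit cost. Both kinds of ordering satisfy
$$\sum_v w_v|N^-(v)|=\sum_v w(N^+(v))\le dW. \tag{1}$$

### 2.3 LP relaxations

An *LP relaxation* of $G$ is a polytope $P\subseteq\mathbb R^V$ that contains the incidence vectors of all independent sets. Its *size* is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted. We put $P(w)=\max_{x\in P}w\cdot x$. The *integrality gap* of $P$ at $w$ is $P(w)/\alpha_w(G)$.

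The *clique relaxation* is
$$x_v\ge0\quad(v\in V),\qquad \sum_{v\in Q}x_v\le1\quad(Q\text{ a clique of }G). \tag{2}$$
Every clique consists of a vertex and some of its left neighbors. Hence (2) has size at most $(2^\delta+1)n$.

## 3 Clique removal algorithm

### 3.1 Previous results

Martinsson [17] used a left-to-right random process to show that every triangle-free $d$-inductive graph has a random independent set containing each vertex with probability $\Omega(\log d/d)$. Dhawan [8] extended this to graphs whose neighborhoods have bounded chromatic number. For $K_r$-free graphs, a bound of the same order holds in terms of degrees [7]. It fails for inductiveness: Bradač, Fox, Steiner, Sudakov and Zhang [5] showed that the gain over $1/d$ can be as small as $O_r(\log^{(r-2)}d)$, an iterated logarithm.

Our algorithm lowers the clique number by one in each round, while keeping the ratio of weight to left degree within a constant factor. Each round is a left-to-right process as in [8, 17]. Its update rule is a version of Johansson's reshuffling step, described in [1].

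### 3.2 Random selection

**Lemma 1.** *Let $G$ be an ordered graph with left degrees at most $D$. Let $h$ and $\chi$ be positive integers with $h(2\chi)^h\le 2D$. Suppose that, for each vertex $y$ and each $X\subseteq N^-(y)$ with $|X|\le h$, we are given a set $A(y,X)\subseteq N^+(y)$ and a random independent set $J(y,X)\subseteq A(y,X)$ that contains each vertex of $A(y,X)$ with probability $1/\chi$. Then there is a random set $U\subseteq V$ with the following properties.*

1. *For every $y\in U$, the set $X=U\cap N^-(y)$ satisfies $|X|\le h$ and $U\cap A(y,X)=\emptyset$.*
2. *Every vertex belongs to $U$ with probability at least $h/(8D)$.*

*Proof.* Start with $U=\emptyset$, and give each vertex $v$ the potential $q_v=p$, where $p=h/(2D)$. Process the vertices from left to right. At its turn, a vertex $y$ may *fire*. Let $F_y$ be the number of its left neighbors that have fired. If $F_y\le h$, then $y$ fires with probability $q_y$. Otherwise it does not fire.

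If $y$ does not fire, nothing changes. If it fires, put $X=U\cap N^-(y)$ and do one of the following, each with probability $1/2$.

- Add $y$ to $U$, and set $q_v=0$ for all $v\in A(y,X)$.
- Sample $J=J(y,X)$. Multiply $q_v$ by $2\chi$ for $v\in J$, and set $q_v=0$ for $v\in A(y,X)\setminus J$.

The process is well defined, because $F_y\le h$ implies $|X|\le h$ and $q_y\le p(2\chi)^h\le1$. Property 1 holds by construction.

In every turn, whether or not $y$ fires, each potential is multiplied by a factor of conditional mean 1. Thus $q_v$ is a martingale. For an edge $uv$, the product $q_uq_v$ is a supermartingale. Indeed, if $y$ fires and both ends lie in $A(y,X)$, then the product becomes 0, since $J$ is independent. In all other cases at most one of the two factors changes.

Let $q_v^*$ be the potential of $v$ at its turn, so that $\mathbb E q_v^*=p$. For $u\in N^-(v)$, conditioning on the state just before the turn of $u$ gives
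$$\mathbb E\big[q_v^*\,\mathbf 1(u\text{ fires})\big]\le\mathbb E[q_uq_v]\le p^2,$$
where $q_u$ and $q_v$ are taken at that moment. Hence $\mathbb E[q_v^*F_v]\le Dp^2$, and
$$\Pr(v\in U)=\tfrac12\,\mathbb E\big[q_v^*\,\mathbf 1(F_v\le h)\big]\ge\tfrac12\Big(p-\frac{Dp^2}{h}\Big)=\frac{h}{8D}.\qquad\square$$

The choice $A(y,X)=N^+(y)$ essentially gives the theorem of [8]. To handle larger cliques, we let the forbidden set depend on the earlier selections.

**Lemma 2.** *Let $k\ge2$ and $h\ge1$ be integers, and let $D=8^{h^2}$. Let $G$ have left degrees at most $D$ and clique number at most $k$. Then there is a random set $U$, containing each vertex with probability at least $h/(8D)$, such that $G[U]$ has left degrees at most $h$ and clique number at most $k-1$.*

*Proof.* Let $A(y,X)$ consist of the vertices $v\in N^+(y)$ for which $X\cap N(v)$ contains a clique of $k-2$ vertices. For $k=2$ this is all of $N^+(y)$.

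Partition $A(y,X)$ according to the set $X\cap N(v)$. Each class is independent, since an edge inside a class would form a clique of $k+1$ vertices with $y$ and $k-2$ vertices of $X$. Add empty classes until there are $\chi=2^h$ classes, and let $J(y,X)$ be a uniformly random one.

Since $h(2\chi)^h\le 2^{h^2+2h}\le D$, Lemma 1 applies. Suppose that $U$ contained a clique of $k$ vertices, with last vertex $v$ and second last vertex $y$. Then $v\in A(y,U\cap N^-(y))$, contrary to property 1. □

### 3.3 Algorithm

Let $d\ge\min(\delta,\delta_w)$ be sufficiently large. For an integer $k\ge 2$, define
$$D_1=8^kk^4,\qquad D_{j+1}=8^{D_j^2}.$$
Choose the largest $k$ whose sequence satisfies $D_{k+1}\le d$. We have $D_{j+1}\ge\exp(D_j)$ and $D_{j+1}^3\le\exp(D_j^3)$. Therefore $k\le\log^*D_{k+1}\le k+\log^*k+O(1)$, and the maximality of $k$ gives
$$k=(1-o(1))\log^*d. \tag{3}$$

The following algorithm is called WCR, for weighted clique removal.

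1. Find an ordering satisfying (1), and an independent set $I_0$ with $w(I_0)\ge W/(d+1)$.
2. Put each vertex into a set $S$ independently with probability $\sigma=D_k/(k(k+1)d)$. Let $S'$ consist of the vertices of $S$ that have at most $D_k$ left neighbors in $S$.
3. Set $w'=w$ on $S'$. For each clique $Q\subseteq S'$ of $k+1$ vertices in turn, subtract $\lambda_Q=\min_{v\in Q}w'_v$ from $w'_v$ for all $v\in Q$. Let $U_k=\{v\in S':w'_v>0\}$.
4. For $j=k,\dots,2$, apply Lemma 2 to $G[U_j]$, with clique bound $j$ and $h=D_{j-1}$, to obtain $U_{j-1}$.
5. Output the heavier of $I_0$ and $U_1$.

Step 2 adapts the degree truncation in [15, Theorem 10]. Step 3 is clique removal [13] in local-ratio form [2]. By induction, $G[U_j]$ has left degrees at most $D_j$ and clique number at most $j$. In particular, $U_1$ is independent.

### 3.4 Approximation ratio

**Theorem 1.** *Suppose that $\delta\le d$ or $\delta_w\le d$. Then every feasible solution $x$ of the clique relaxation satisfies*
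$$w\cdot x\le(1+o(1))\,\frac{d}{\log^*d}\;\mathbb E\,w(I),$$
*where $I$ is the output of* WCR. *The expected running time is $O((n+|E|)\log n)$, with an absolute implied constant.*

*Proof.* By Markov's inequality and (1),
$$\mathbb E\,w(S\setminus S')\le\sum_v w_v\,\sigma\,\frac{\sigma|N^-(v)|}{D_k}\le\frac{\sigma W}{k(k+1)}.$$
The clique constraints give
$$\sum_{v\in S'}w_vx_v=\sum_Q\lambda_Q\sum_{v\in Q}x_v+\sum_{v\in S'}w'_vx_v\le\frac{w(S')}{k+1}+w(U_k).$$
Taking expectations and adding the two bounds, we obtain
$$\sigma\,w\cdot x\le\frac{\sigma W}{k}+\mathbb E\,w(U_k).$$
Lemma 2 gives $\mathbb E\,w(U_1)\ge 8^{1-k}(D_1/D_k)\,\mathbb E\,w(U_k)$. Consequently,
$$w\cdot x\le\frac Wk+\frac{8^{k-1}k(k+1)d}{D_1}\,\mathbb E\,w(U_1)\le\Big(\frac{d+1}{k}+\frac d{k^2}\Big)\mathbb E\,w(I).$$
The ratio follows from (3).

Steps 1 and 2 take time $O((n+|E|)\log n)$. Steps 3 and 4 take time $2^{O(D_k)}|S'|$, because $G[S']$ has at most $D_k|S'|$ edges and every clique search takes place within a left neighborhood. Since $\mathbb E|S'|\le nD_k/8^{D_k^2}$, this is $O(n)$ in expectation. □

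The proof uses only the constraints for cliques of at most $\log^*d+1$ vertices. For fixed $d$, these form an LP of polynomial size even when only $\delta_w$ is bounded.

## 4 Lower bound for linear programming

### 4.1 Previous results

For a nonnegative function $f$ on $\{0,1\}^N$, let $\deg_+f$ be the least $t$ such that $f$ is a sum of nonnegative functions, each depending on at most $t$ variables. We use the following theorem of Kothari, Meka and Raghavendra, with the Boolean values renamed 0 and 1.

**Theorem 2** ([16, Theorem 1.7]). *There are constants $c_0,C_0>0$ and surjective functions $\Gamma_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $f:\{0,1\}^N\to\mathbb R_{\ge0}$ has mean 1 and $b\ge C_0\log_2N$, then the matrix with entries*
$$f\big(\Gamma_b(x_1,y_1),\dots,\Gamma_b(x_N,y_N)\big),\qquad x,y\in(\{0,1\}^b)^N,$$
*has nonnegative rank at least $2^{c_0b(\deg_+(f+1/N)-8\deg f)}$.*

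We first construct graphs in which independent sets have about a $1/d$ fraction of the weight, although locally a $1/\log^*d$ fraction appears feasible. The recursion is inspired by the Zykov-type construction of [5]. We make it sparse between its parts, so that local distributions can be propagated along trees with a little noise, as in [6, 9, 11]. We also keep its height bounded. This will let us apply Theorem 2 without increasing the inductiveness.

### 4.2 Local distributions

For $t\ge2$, a *$(t,\beta,\eta)$-system* on a graph is a family of probability distributions $\mu_S$ on bit vectors $z\in\{0,1\}^S$, one for each set $S$ of at most $t$ vertices, such that:

- the marginal of $\mu_S$ on $T\subseteq S$ is $\mu_T$;
- $\Pr(z_v=1)=\beta$ for every vertex $v$;
- $\Pr(z_u=z_v=1)\le\eta$ for every edge $uv$.

A system restricts to every induced subgraph.

Consider a graph assembled from disjoint graphs, called *blocks*, by adding *links*. A link $(u,C)$ joins a vertex $u$ outside the block $C$ to all vertices of $C$. The *link multigraph* has the blocks as its nodes. Each link $(u,C)$ gives it one edge, between $C$ and the block of $u$. Two parallel edges count as a cycle of length 2.

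**Lemma 3.** *For all integers $t\ge2$ and $r\ge1$ and all $0<\eta\le1$, there is $g$ with the following property. If each block has a $(2t,1/r,\eta/2)$-system, and the link multigraph has no cycle of length at most $g$, then the assembled graph has a $(t,1/(r+1),\eta)$-system.*

*Proof.* Put $\beta=1/(r+1)$ and $\xi=\eta/2$. Let $\pi$ be the distribution of a bit with mean $\beta$. Choose a positive integer $R$ such that $\tau=t^2(1-\xi)^R$ satisfies $2\tau\le\xi\beta^t$. Put $g=t^2R$.

*Switches.* Give each block $C$ an additional bit $z_C$ with distribution $\pi$. If $z_C=1$, set all vertex bits of $C$ to 0. Otherwise sample them from the system of $C$. This defines consistent distributions $\mu^C$ on the switch together with any $2t$ or fewer vertex bits. Every bit has mean $\beta$, since $(1-\beta)/r=\beta$.

*Forests.* Let $|S|\le t$, and call the blocks meeting $S$ the *terminals* of $S$. Let $F$ be a forest of links with maximum degree at most $t$. In each block, consider the switch, the bits of $S$, and the bits $z_u$ for which $F$ contains a link $(u,C')$. Each block then has at most $2t$ relevant vertex bits. Give an assignment to all these bits the mass
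$$\prod_C\mu^C(\text{the bits in }C)\prod_{(u,C)\in F}\frac{\mathbf 1(z_u=z_C)}{\pi(z_C)}. \tag{4}$$
This is a probability distribution. To sample it, root each tree anywhere and sample the root block. Then sample each further block conditioned on the equality required by the link to its parent. Since any block can be a root, block $C$ has marginal $\mu^C$.

Let $\nu_{S,F}$ be the marginal of (4) on $S$. Its marginal on $T\subseteq S$ is $\nu_{T,F}$. Summing (4) over the bits of a nonterminal leaf removes that leaf and its link. Therefore $\nu_{S,F}$ depends on $F$ only through the union of its paths between terminals of $S$.

*Approximate consistency.* Let $F_S$ be the union of all paths of length at most $R$ between terminals of $S$ in the link multigraph. Each pair of terminals has at most one such path. Thus $F_S$ has at most $g$ edges and is a forest. Its leaves are terminals, so its maximum degree is at most $t$.

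Let $O$ contain each link independently with probability $1-\xi$, and put
$$\nu_S=\mathbb E_O\,\nu_{S,F_S\cap O}.$$
Let $T\subseteq S$. The forests $F_S\cap O$ and $F_T\cap O$ have the same paths between terminals of $T$, unless the former contains such a path of length greater than $R$. That event has probability at most $\tau$. Hence the marginal of $\nu_S$ on $T$ is within total variation distance $\tau$ of $\nu_T$.

Under every $\nu_S$, each bit has mean exactly $\beta$. Under $\nu_{\{u,v\}}$, an edge $uv$ has $z_u=z_v=1$ with probability at most $\eta/2$. For an edge inside a block, this follows from the hypothesis. For an edge created by a link $(u,C)$, the event is impossible when that link lies in $O$.

*Exact consistency.* We finish with a standard smoothing argument; compare [18]. Put $\psi_T(z)=\prod_{v\in T}(1-2z_v)$, and define
$$\tilde\nu_S(z)=2^{-|S|}\sum_{T\subseteq S}\big(\mathbb E_{\nu_T}\psi_T\big)\psi_T(z).$$
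These signed measures are consistent and have total mass 1. Comparing Fourier coefficients gives $|\tilde\nu_S(z)-\nu_S(z)|\le2\tau$ for all $z$, and $\tilde\nu_S=\nu_S$ when $|S|\le2$. Now put
$$\mu_S=(1-\xi)\tilde\nu_S+\xi\,\pi^{\otimes S}.$$
Since $\beta\le1/2$, we have $\mu_S(z)\ge\xi\beta^t-2\tau\ge0$. The bit means are still $\beta$, and each edge has both bits equal to 1 with probability at most $\eta/2+\xi=\eta$. □

### 4.3 Construction

Call a triple $(d,K,r)$ *attainable* if for every $0<\gamma\le1$ there is $\ell$ with the following property. For all $t\ge2$ and $0<\eta\le1$, there is an ordered graph with positive weights of total 1 such that:

- (a) its height is at most $\ell$, and its left degrees are at most $d$;
- (b) $w(N^+(v))\le(d+\gamma)w_v$ for all $v$;
- (c) $\alpha_w\le1/K+\gamma$;
- (d) it has a $(t,1/r,\eta)$-system.

It will be important that $\ell$ does not depend on $t$. A single vertex shows that $(0,1,1)$ is attainable.

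**Lemma 4.** *Let $(d,K,r)$ be attainable, let $K'\ge K\ge1$, and let $s\ge K'\ln(K'/K)$ be a positive integer. Then $(d+s,K',r+1)$ is attainable.*

*Proof.* Given $\gamma$, put $\theta=\gamma/10$ and $L=\lceil\theta^{-2}\rceil$. Let $\ell$ be the height bound for $(d,K,r)$ with accuracy $\theta$. Given $t$ and $\eta$, take a corresponding graph $H$ with a $(2t,1/r,\eta/2)$-system. Let $n_0$ be its number of vertices and $w_0$ its least weight. Take $g$ from Lemma 3, and fix an integer
$$M\ge\max\{2n_0/\theta^2,\ 4s/(w_0\theta^3)\}.$$
Finally, let $m$ be a sufficiently large integer.

*The random graph.* There are $L$ layers. Layer $i$ consists of $m_i=M^im$ blocks, each a copy of $H$ with its weights divided by $m_i$. Thus each layer has weight 1.

Each block $C$ of layer $i$ has $s$ slots, and all slots are filled independently. A slot receives a given vertex $u$ of layer $j<i$ with probability
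$$\theta(1-\theta)^{i-j-1}w_u,$$
and stays empty with the remaining probability. A slot that receives $u$ creates the link $(u,C)$.

Order the vertices by layer, then by block, and then as in $H$. The height is at most $L\ell$, and the left degrees are at most $d+s$.

*Independent sets.* For a vertex set $A$, let $a_j$ be its weight in layer $j$, and put
$$b_i=\sum_{j<i}\theta(1-\theta)^{i-j-1}a_j.$$
A block of layer $i$ has no vertex of $A$ in its slots with probability $(1-b_i)^s$. By Hoeffding's inequality, the fraction of such blocks exceeds $e^{-sb_i}+\theta$ with probability at most $e^{-2\theta^2m_i}$. The earlier layers have at most $2n_0m_i/M\le\theta^2m_i$ vertices. We take a union bound over their subsets and over $i$. With probability tending to 1 as $m\to\infty$, the fraction is at most $e^{-sb_i}+\theta$ for all $A$ and $i$.

Assume this event, and let $A$ be independent. A block with a vertex of $A$ in a slot is disjoint from $A$. Hence
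$$a_i\le(1/K+\theta)(e^{-sb_i}+\theta),\qquad b_1=0,\qquad b_{i+1}=(1-\theta)b_i+\theta a_i.$$
If $b_i\ge1/K'$, then $e^{-sb_i}\le K/K'$, and so $a_i\le1/K'+3\theta$. If $b_i<1/K'$, then $b_{i+1}\le1/K'+\theta$. By induction, $b_i\le1/K'+3\theta$ for all $i$. Summing the recurrence and using $b_{L+1}\le1$ gives
$$w(A)=\sum_{i=1}^Lb_i+\frac{b_{L+1}}\theta\le L\Big(\frac1{K'}+4\theta\Big). \tag{5}$$

*Weighted degrees.* For a vertex $u$, let $Y_u$ be the sum of $w(C)/w_u$ over all links $(u,C)$. This is a sum of independent variables, one for each later slot, with values in $[0,1/(Mw_0)]$. Its mean is at most $s\sum_{i\ge0}\theta(1-\theta)^i=s$, so its variance is at most $s/(Mw_0)$. Call $u$ *overloaded* if $Y_u>s+\theta$. By Chebyshev's inequality, this has probability at most $\theta/4$.

*Short cycles.* There are at most $LM^Lm$ blocks, and a given slot points into a given block with probability at most $1/m$. The expected number of cycles of length $j$ in the link multigraph is therefore at most $(sLM^L)^j$. Each block has weight at most $1/m$. So the expected total weight of the blocks on cycles of length at most $g$ tends to 0 as $m\to\infty$.

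*Deletion.* Delete these blocks, and then delete all overloaded vertices. For large $m$, the expected deleted weight is at most $\theta L/2$. By Markov's inequality, there is an outcome in which (5) holds for all independent sets and the deleted weight is at most $\theta L$. Rescale the remaining weights to total 1.

Property (a) is inherited. Property (b) holds because $w(N^+(v))\le(d+s+2\theta)w_v$. Property (c) follows from
$$\alpha_w\le\frac{1/K'+4\theta}{1-\theta}\le\frac1{K'}+10\theta.$$
For (d), apply Lemma 3 after the blocks have been deleted, and restrict the system to the remaining vertices. □

**Lemma 5.** *For every $\varepsilon>0$ and all sufficiently large $K$, there is an attainable triple $(d,K,r)$ with $d\le(1+\varepsilon)K$ and $r\le\log^*K+O_\varepsilon(1)$.*

*Proof.* Choose $0<\lambda\le1$ with $5\sqrt\lambda\le\varepsilon/2$. Define
$$u_0=1,\qquad x_i=\lambda\sqrt{u_i},\qquad u_{i+1}=u_ie^{x_i}.$$
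Then $u_i\ge e^{\lambda i}$. After $O_\lambda(1)$ steps, we always have $u_{i+1}^{1/3}\ge\exp(u_i^{1/3})$. Thus the first index $j$ with $u_j\ge K$ satisfies $j\le\log^*K+O_\lambda(1)$.

For $x\ge0$ we have $x-(1-e^{-x})\le\min(x,x^2)\le x^{3/2}$. Therefore
$$\sum_i\frac{x_i}{u_i}\le\sum_i\Big(\frac1{u_i}-\frac1{u_{i+1}}\Big)+\lambda^{3/2}\sum_ie^{-\lambda i/4}\le1+5\sqrt\lambda.$$

Put $K_i=K/u_i$ for $i<j$, and $K_j=1$. Start from $(0,1,1)$. For $i=j-1,\dots,0$, apply Lemma 4 to pass from $K_{i+1}$ to $K_i$, using
$$s_i=\lceil Kx_i/u_i\rceil\ge K_i\ln(K_i/K_{i+1}).$$
We reach $(d,K,j+1)$ with $d\le(1+\varepsilon/2)K+j\le(1+\varepsilon)K$. □

### 4.4 Integrality gap

An LP designed for one of these graphs could simply include the inequality $w\cdot x\le\alpha_w$. We therefore place many overlapping copies of it in a single graph with the same bound on left degrees.

**Lemma 6.** *For all positive integers $d,\ell,c$ there is $t$ with the following property. Let $H$ be an ordered graph with left degrees at most $d$, height at most $\ell$, weights $w$ of total 1, and a $(t,\beta,\eta)$-system. Let $0<\rho<\beta-d\eta$. Then there are arbitrarily large $d$-inductive graphs $G$ such that every LP relaxation $P$ of $G$ of size at most $n(G)^c$ has $P(\hat w)>\rho$ for some $\hat w$ that equals $w$ on an induced copy of $H$ and vanishes elsewhere.*

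*Proof.* Put $a=(d+1)^\ell$. Choose an integer $t$ with
$$c_0\big(t-8(d+1)\big)\ge c(a+1)+1.$$
Let $N$ be large, identify $V(H)$ with a subset of $\{1,\dots,N\}$, and put $b=\lceil C_0\log_2N\rceil$ and $\Sigma=\{0,1\}^b$.

For $v\in V(H)$, let $B(v)$ consist of $v$ and all vertices from which a rightward path leads to $v$. Then $|B(v)|\le a$, and $B(u)\subseteq B(v)$ for $u\in N^-(v)$. The vertices of $G$ are the pairs $(v,y)$ with $y\in\Sigma^{B(v)}$. Join $(v,y)$ to $(u,y|_{B(u)})$ for each $u\in N^-(v)$. Ordering by the first coordinate shows that $G$ is $d$-inductive. For large $N$,
$$2^b\le n(G)\le 2^{(a+1)b}.$$

For $z\in\{0,1\}^N$, define
$$\phi_v(z)=z_v\prod_{u\in N^-(v)}(1-z_u),\qquad\Phi=\sum_vw_v\phi_v.$$
The degree of $\Phi$ is at most $d+1$.

For $x\in\Sigma^N$, let $I_x$ consist of the vertices $(v,y)$ for which $\phi_v=1$ under the assignment $z_u=\Gamma_b(x_u,y_u)$, $u\in B(v)$. This set is independent in $G$. Indeed, an edge arising from $u\in N^-(v)$ would require the same bit $z_u$ to be 1 at one end and 0 at the other.

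For $y\in\Sigma^N$, the vertices $(v,y|_{B(v)})$ induce a copy of $H$. Let $w^y$ equal $w$ on this copy and 0 elsewhere. Then
$$w^y(I_x)=\Phi\big(\Gamma_b(x_1,y_1),\dots,\Gamma_b(x_N,y_N)\big). \tag{6}$$

Suppose that a relaxation $P$ of size $q$ has $P(w^y)\le\rho$ for all $y$. We use the factorization argument of Yannakakis [19]. For each $x$, fix a solution of the linear system that maps to the incidence vector of $I_x$. By LP duality, $\rho-w^y(I_x)$ is a nonnegative combination of 1 and the $q$ slacks of that solution, with coefficients depending only on $y$. Thus the matrix $(\rho-w^y(I_x))_{x,y}$ has nonnegative rank at most $q+1$.

By (6) and the surjectivity of $\Gamma_b$, the function $\rho-\Phi$ is nonnegative. Its mean $\kappa$ lies in $(0,1]$, since $\Phi\ge0$ and $\Phi(0)=0$. Put $f=(\rho-\Phi)/\kappa$.

The system on $H$, extended by setting the unused variables to 0, defines a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $t$. This functional is nonnegative on every nonnegative function of at most $t$ variables. A union bound in the distribution on $\{v\}\cup N^-(v)$ gives $\tilde{\mathbb E}\phi_v\ge\beta-d\eta$. Hence, for large $N$,
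$$\tilde{\mathbb E}(f+1/N)\le\rho-\beta+d\eta+1/N<0.$$
It follows that $\deg_+(f+1/N)>t$. Theorem 2 now gives
$$q+1\ge2^{c_0b(t-8(d+1))}\ge2^b\,n(G)^c,$$
and so $q>n(G)^c$. □

**Theorem 3.** *For every $\varepsilon>0$ there is $d_0$ such that the following holds for all integers $d\ge d_0$ and $c\ge1$. There are arbitrarily large $d$-inductive graphs $G$ such that, for every LP relaxation $P$ of $G$ of size at most $n(G)^c$, some positive weights $w$ satisfy $\delta_w\le d$ and*
$$\frac{P(w)}{\alpha_w(G)}\ge(1-\varepsilon)\frac{d}{\log^*d}.$$

*Proof.* Assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/4$ and $K=(d-1)/(1+\varepsilon')$. Lemma 5 gives an attainable triple $(d',K,r)$ with $d'\le d-1$ and $r\le\log^*d+O_\varepsilon(1)$.

Let $\ell$ be its height bound for $\gamma=\varepsilon'/K$, and take $t$ from Lemma 6. Choose a corresponding graph $H$ for this $t$ and for $\eta=\varepsilon'/(2rd)$. Apply Lemma 6 with $\rho=(1-\varepsilon')/r$. For every $P$ of the stated size, we obtain weights $\hat w$ with
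$$\frac{P(\hat w)}{\alpha_{\hat w}(G)}>\frac{(1-\varepsilon')K}{(1+\varepsilon')r}\ge(1-\varepsilon)\frac d{\log^*d},$$
provided that $d$ is large in terms of $\varepsilon$.

It remains to make the weights positive. Put the copy of $H$ first, in its own order. Put the other vertices after it, with weights $\zeta,\zeta^2,\zeta^3,\dots$ in turn. For small $\zeta>0$, the strict inequality above persists. Since $d'+\gamma<d$, property (b) shows that the vertices of the copy satisfy $w(N^+(v))\le d\,w_v$ for small $\zeta$. For the other vertices, $w(N^+(v))/w_v\le\zeta/(1-\zeta)$. Hence $\delta_w\le d$ by Proposition 1. □

The theorem covers, for example, every fixed level of the Sherali–Adams hierarchy. The largest gap of the clique relaxation over all weights is the *imperfection ratio* of Gerke and McDiarmid [10], so Theorems 1 and 3 also give the following.

**Corollary 1.** *The supremum of the imperfection ratio over all $d$-inductive graphs is $(1+o(1))\,d/\log^*d$.*

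## 5 Weights 0 and 1

A relaxation may depend on the graph. The natural unweighted problem is therefore to approximate the independence number of all its induced subgraphs, which corresponds to weights in $\{0,1\}$.

### 5.1 Upper bound

We combine the local constraints used in [1] with the case of Lemma 1 that corresponds to [8].

**Theorem 4.** *For $d\ge2$, every $d$-inductive graph has an LP relaxation of size $O_d(n^{d^2})$ whose integrality gap is $O(d/\log d)$ at all nonzero $w\in\{0,1\}^V$.*

*Proof.* For every set $S$ of at most $d^2$ vertices, require $x|_S$ to be a convex combination of incidence vectors of independent sets of $G[S]$. This relaxation has the stated size.

Let $x$ be feasible, let $Z$ be the set of vertices of weight 1, and let $\alpha$ be the independence number of $G[Z]$. Since $|Z|\le(d+1)\alpha$, at most $2|Z|/d\le4\alpha$ vertices have degree greater than $d^2$ in $G[Z]$. For $i\ge1$, let $Z_i$ consist of the other vertices of $Z$ with $2^{-i}<x_v\le2^{1-i}$. We claim that
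$$|Z_i|\le\frac{16(i+2)d}{\log_2d}\,\alpha.$$

Put $h=\lfloor(\log_2d)/(i+2)\rfloor$. If $h=0$, the claim follows from $|Z_i|\le(d+1)\alpha$. Otherwise apply Lemma 1 to $G[Z_i]$ with $D=d$, $\chi=2^i$ and $A(y,X)=N^+(y)\cap Z_i$. The set $A(y,X)$ has at most $d^2$ vertices, so the LP supplies a random independent subset with marginals $x_v$. Deleting vertices from it at random makes these marginals exactly $2^{-i}$. Also, $h(2\chi)^h\le2^{h(i+2)}\le d$. The resulting set $U$ is independent, and hence $\alpha\ge h|Z_i|/(8d)$. This proves the claim.

Summing over $i$, we obtain
$$\sum_{v\in Z}x_v\le4\alpha+\sum_{i\ge1}2^{1-i}|Z_i|\le\Big(4+\frac{128\,d}{\log_2d}\Big)\alpha.\qquad\square$$

### 5.2 Lower bound

**Proposition 2.** *For all integers $d\ge3$ and $c\ge1$, there are arbitrarily large $d$-inductive graphs on which every LP relaxation of size at most $n^c$ has gap at least $d/(8\ln d)$ at some $w\in\{0,1\}^V$.*

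*Proof.* Bollobás [4] showed that there are $d$-regular graphs $H$ of arbitrarily large girth with independence number at most $2n(H)(\ln d)/d$. Ordering such a graph by the classes of a $(d+1)$-coloring gives height at most $d+1$. Take $t$ from Lemma 6 with $\ell=d+1$.

Regard each vertex of $H$ as a block and each edge as a link. If the girth is large enough, Lemma 3 with $r=1$ gives a $(t,1/2,1/(8d))$-system. Apply Lemma 6 with uniform weights and $\rho=1/4$, and multiply the resulting weights by $n(H)$. □

## 6 Conclusion

For inductiveness or weighted inductiveness at most $d$, the best integrality gap of an LP relaxation of polynomial size is $(1+o(1))\,d/\log^*d$. Clique constraints already achieve it. For $d$-inductive graphs with weights 0 and 1, the best gap is $\Theta(d/\log d)$. Arbitrary weights thus remove almost all of the logarithmic gain available to linear programming, whereas the SDP guarantees of [12, 15] hold for all weights.

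The results are asymptotic, and our guarantee for WCR improves on $(d+1)/2$ only for extremely large $d$. Theorem 3 excludes every polynomial size bound. We do not know whether it extends to relaxations of size $2^{n^{\gamma}}$ for some $\gamma=\gamma(d)>0$.
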